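# A Short Convergence Proof for Block Coordinate Descent with Nonparametric Value at Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Cui, Sun, Zhu, Jiang, and Li (2018) for their fixed-multiplier block coordinate descent (BCD) method for minimizing nonparametric value at risk (VaR). For a compact convex set of portfolios, the method either stops at a nearly feasible, nearly stationary point, or generates a bounded sequence whose accumulation points are nearly feasible and satisfy the stationarity inclusion exactly. Both conclusions follow from one lemma about a single iteration, because a limit of iterations is again an iteration, and one that leaves the scenario returns unchanged. The proof needs no sufficient-decrease estimate, no limit of multipliers, and no theorem of nonsmooth analysis. It also removes the rank assumption on the return matrix and bounds the penalty parameter explicitly.

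**Keywords:** portfolio selection • nonparametric VaR • BCD method • convergence

## 1. Introduction

Value at risk (VaR) is a quantile of the portfolio loss, and in practice it is estimated from finitely many scenarios. The historical estimator, the kernel estimator of Parzen (1979), and the quadratic estimator of Cheng and Peng (2002) are all weighted sums of the ordered scenario losses. Such sums are in general neither smooth nor convex in the portfolio.

Wen et al. (2013) handled VaR by treating the scenario losses as a separate block of variables and solving the resulting subproblems by sorting. Cui et al. (2018) developed block coordinate descent (BCD) methods of this kind for weighted sums of ordered losses. Their Theorem 1, the subject of this paper, concerns the version with a fixed multiplier and an adaptive penalty parameter. Xiao et al. (2023) later analyzed a related method with multiplier updates, under assumptions on the multiplier sequence.

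Cui et al. (2018) prepare their theorem with three separate arguments. A difference-of-convex decomposition gives local Lipschitz continuity. An exchange argument justifies the sorted subproblem. An argument by contradiction, based on a convergence theorem for penalty methods (Bertsekas 1999), gives a penalty threshold for each fixed portfolio. The proof itself passes to a limit of multiplier estimates. It appears in an online supplement that we have not seen, so our comparison rests on the lemmas and the description in the main text.

Our contribution is to shorten both the preparation and the convergence argument. One sorting inequality gives global Lipschitz continuity and justifies the subproblem. One computation then gives a uniform penalty threshold and identifies the stationarity error of any iteration, which settles the finite case. The infinite case reduces to the same computation, since the limiting iteration has error zero. Thus we neither sum decrements of the objective nor take limits of subgradients or normal vectors.

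The ingredients have well-known sources. The sorting inequality is a form of the rearrangement inequality (Hardy et al. 1952), and we prove it by the classical exchange, which Cui et al. (2018) also use. Passing to the limit in a monotone iteration is the principle of Zangwill (1969). For block methods, see Grippo and Sciandrone (2000), Tseng (2001), and especially Lu and Zhang (2013), who show in this way that accumulation points of a fixed-penalty method are blockwise minimizers. For a closely related relaxation, Zheng and Aravkin (2018, Theorems 1, 4, and 12) observe that the minimizer in the convex block is unique up to the null space of the matrix, express the stationarity error through one step, and bound the residual at stationary points by a Lipschitz constant. Their convergence analysis proceeds through a proximal gradient reformulation and a summed descent estimate. We claim only the arrangement of these ideas into a short proof for the adaptive method, and we invoke none of the cited theorems.

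Section 2 sets up the model. Section 3 states the method and proves the theorem. Section 4 gives two examples that clarify the statement and are not needed for the proof, and Section 5 concludes.

## 2. Problem Formulation and Preliminary Properties

Let the rows of $R\in\Re^{N\times n}$ be $N$ scenarios for the returns of $n$ assets, and let $\Omega\subset\Re^n$ be the set of admissible portfolios. Throughout, $\Omega$ is nonempty, compact, and convex. This covers the bounded polyhedra of Cui et al. (2018). Vector norms are Euclidean, and $\|R\|$ is the spectral norm.

For $y\in\Re^N$, let $y^\uparrow$ be the vector of its entries in ascending order. Given weights $c\in\Re^N$, put $\phi(y)=c^Ty^\uparrow$. The portfolio selection model is

$$(\mathrm P_m)\qquad \min\{\phi(y)\mid y+Rx=0,\ x\in\Omega\}.$$

**Lemma 1.** *For all $a,b\in\Re^N$, we have $\|a^\uparrow-b^\uparrow\|\le\|a-b\|$. Consequently, $|\phi(a)-\phi(b)|\le\|c\|\,\|a-b\|$.*

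**Proof.** After permuting both vectors in the same way, we may assume $a=a^\uparrow$. Sort $b$ by repeatedly exchanging adjacent entries with $b_i>b_{i+1}$. Each exchange lowers $\|a-b\|^2$ by $2(a_{i+1}-a_i)(b_i-b_{i+1})\ge0$. The second claim follows by the Cauchy–Schwarz inequality. □

From nonsmooth analysis we need only the definitions of the generalized gradient (Clarke 1983) and the normal cone:

$$\phi^\circ(y;v)=\limsup_{z\to y,\ t\downarrow0}\frac{\phi(z+tv)-\phi(z)}{t},\qquad \partial\phi(y)=\{g\mid g^Tv\le\phi^\circ(y;v)\ \ \forall v\in\Re^N\},$$

$$N_\Omega(x)=\{w\mid w^T(x'-x)\le0\ \ \forall x'\in\Omega\}.$$

Following Cui et al. (2018), a pair $(x,y)$ is *$\epsilon$-feasible* if $x\in\Omega$ and $\|y+Rx\|\le\epsilon$. It satisfies the *$\eta$-near first-order stationary condition* if

$$0\in-R^T\partial\phi(y)+N_\Omega(x)+\eta. \tag{1}$$

For $\eta=0$, this is the *first-order stationary condition*, their inclusion (8). Their printed definition of the $\eta$-near condition omits the minus sign that appears in (8). Example 2 below confirms that this is a misprint.

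## 3. Block Coordinate Descent Method

Fix a multiplier $\lambda\in\Re^N$ and put $M=\|c\|+\|\lambda\|$. For $\sigma>0$, the augmented Lagrangian of $(\mathrm P_m)$ is the continuous function

$$\mathcal L_\sigma(x,y)=\phi(y)+\lambda^T(y+Rx)+\frac\sigma2\|y+Rx\|^2.$$

The method minimizes it alternately in $y$ and in $x$. The first minimization is carried out by a convex quadratic program.

**Lemma 2.** *Given $u\in\Omega$ and $\sigma>0$, let $\omega=-Ru-\lambda/\sigma$, and order the indices so that $\omega_{i_1}\le\dots\le\omega_{i_N}$. The solution of*

$$\min\Big\{\sum_{j=1}^Nc_jy_{i_j}+\frac\sigma2\|y-\omega\|^2\ \Big|\ y_{i_1}\le\dots\le y_{i_N}\Big\} \tag{2}$$

*minimizes $\mathcal L_\sigma(u,\cdot)$ over $\Re^N$.*

**Proof.** Up to a constant, $\mathcal L_\sigma(u,y)$ equals $\phi(y)+\frac\sigma2\|y-\omega\|^2$, which agrees with the objective of (2) on its feasible set. The entries of any $y$ can be permuted to make it feasible. This preserves $\phi(y)$ and replaces $\|y-\omega\|$ by $\|y^\uparrow-\omega^\uparrow\|$, which is no larger by Lemma 1. □

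We next consider one iteration in isolation. Call $(u,y,x)\in\Omega\times\Re^N\times\Omega$ a *$\sigma$-sweep* if

$$\mathcal L_\sigma(u,y)\le\mathcal L_\sigma(u,y')\quad\forall y'\in\Re^N,\qquad \mathcal L_\sigma(x,y)\le\mathcal L_\sigma(x',y)\quad\forall x'\in\Omega. \tag{3}$$

Here $u$ is the old portfolio and $x$ is the new one.

**Lemma 3.** *If $(u,y,x)$ is a $\sigma$-sweep, then $\sigma\|y+Ru\|\le M$, and $(x,y)$ satisfies (1) with $\eta=\sigma R^TR(x-u)$.*

**Proof.** Put $g=-\lambda-\sigma(y+Ru)$. Taking $y'=y+tv$ with $t>0$ in (3) gives

$$g^Tv\le\frac{\phi(y+tv)-\phi(y)}t+\frac{\sigma t}2\|v\|^2.$$

Letting $t\downarrow0$ and using Lemma 1, we get $g^Tv\le\phi^\circ(y;v)\le\|c\|\,\|v\|$ for every $v$. Hence $g\in\partial\phi(y)$, and the choice $v=g$ gives $\|g\|\le\|c\|$. Therefore $\sigma\|y+Ru\|=\|g+\lambda\|\le M$.

Since $x$ minimizes the quadratic $\mathcal L_\sigma(\cdot,y)$ over the convex set $\Omega$, the negative gradient at $x$ lies in $N_\Omega(x)$. This vector is $-R^T(\lambda+\sigma(y+Rx))=R^Tg-\eta$, which proves (1). □

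The following is Algorithm 1 of Cui et al. (2018). We write $\tau$ for the growth factor and take $\sigma_0>0$, as is necessary for (2) to be defined.

**Algorithm 1** (BCD method for $(\mathrm P_m)$)

*Step 0.* Take $\epsilon_1,\epsilon_2,\sigma_0>0$, $\tau>1$, and $x^0\in\Omega$. Start with $k=0$.

*Step 1.* Let $y^{k+1}$ solve (2) with $u=x^k$ and $\sigma=\sigma_k$. Let $x^{k+1}$ minimize $\mathcal L_{\sigma_k}(\cdot,y^{k+1})$ over $\Omega$.

*Step 2.* Stop and return $(x^{k+1},y^{k+1})$ if both $\|y^{k+1}+Rx^{k+1}\|\le\epsilon_1$ and $\|x^{k+1}-x^k\|\le\epsilon_2$.

*Step 3.* Put $\sigma_{k+1}=\sigma_k$ if $\|y^{k+1}+Rx^k\|\le\epsilon_1$, and $\sigma_{k+1}=\tau\sigma_k$ otherwise. Increase $k$ by one and repeat from Step 1.

Both subproblems have solutions, the first by strong convexity and the second by compactness. Ties may be broken arbitrarily.

**Theorem 1.** *Let $\Omega$ be nonempty, compact, and convex, and let $R$, $c$, and $\lambda$ be arbitrary. Then Algorithm 1 keeps $\sigma_k\le\max\{\sigma_0,\tau M/\epsilon_1\}$, and the following statements hold.*

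(i) *If it stops at iteration $k$, its output is $\epsilon_1$-feasible and satisfies (1) with $\|\eta\|\le\|R\|^2\sigma_k\epsilon_2$.*

(ii) *If it never stops, then $\{(x^k,y^k)\}$ has a convergent subsequence, and every accumulation point is $\epsilon_1$-feasible and satisfies (1) with $\eta=0$.*

This contains Theorem 1 of Cui et al. (2018), which assumes in addition that $R^TR$ is positive definite and states the bound in (i) as $O(\sigma_k\epsilon_2)$.

**Proof.** By Lemma 2, $(x^k,y^{k+1},x^{k+1})$ is a $\sigma_k$-sweep. Lemma 3 and the stopping test therefore give (i). Lemma 3 also shows that Step 3 can raise the penalty only when $\sigma_k<M/\epsilon_1$, which gives the bound on $\sigma_k$.

Suppose that the algorithm never stops. The penalty is bounded, so it is multiplied by $\tau$ only finitely often. Hence there are $K$ and $\sigma$ with

$$\sigma_k=\sigma\quad\text{and}\quad\|y^{k+1}+Rx^k\|\le\epsilon_1\qquad\text{for all }k\ge K. \tag{4}$$

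As $\Omega$ is compact, (4) shows that the iterates are bounded, so they have an accumulation point. Let $(\bar x,\bar y)$ be any such point, and choose a subsequence along which $(x^k,y^{k+1},x^{k+1})\to(\bar u,\bar y,\bar x)$ for some $\bar u\in\Omega$. The inequalities (3) and (4) pass to the limit by continuity. Thus $(\bar u,\bar y,\bar x)$ is a $\sigma$-sweep and $\|\bar y+R\bar u\|\le\epsilon_1$.

By (3), the sequence

$$\mathcal L_\sigma(x^K,y^{K+1}),\ \ \mathcal L_\sigma(x^{K+1},y^{K+1}),\ \ \mathcal L_\sigma(x^{K+1},y^{K+2}),\ \ \dots$$

is nonincreasing, so its subsequential limits $\mathcal L_\sigma(\bar u,\bar y)$ and $\mathcal L_\sigma(\bar x,\bar y)$ coincide. Hence $\bar u$ and $\bar x$ both minimize $\mathcal L_\sigma(\cdot,\bar y)$ over $\Omega$. The value at their midpoint is lower by $\frac\sigma8\|R(\bar x-\bar u)\|^2$, which forces $R\bar x=R\bar u$. Therefore $\|\bar y+R\bar x\|\le\epsilon_1$, and Lemma 3 applied to $(\bar u,\bar y,\bar x)$ gives (1) with $\eta=0$. □

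## 4. Illustrative Examples

Both examples satisfy the original assumptions of Cui et al. (2018). They use

$$\Omega=\{x\in\Re^2\mid x\ge0,\ x_1+x_2=1\},\qquad R=\begin{pmatrix}3&1\\0&1\end{pmatrix},\qquad\sigma_0=1.$$

In each, $\phi$ is convex and $R$ is invertible, so both block minimizers are unique.

**Example 1** (An infinite run). Let $c=(0,3)$, so that $\phi(y)=3\max\{y_1,y_2\}$. Take $\lambda=(-3,-1)$, $\epsilon_1=\sqrt5$, and $x^0=(0,1)$. Writing $\delta=10^{-k}$, we claim that

$$\sigma_k=1,\qquad x^k=(1-\delta,\ \delta),\qquad y^{k+1}=(\delta/2-1)(1,1).$$

For these vectors,

$$y^{k+1}+Rx^k=(2-1.5\delta,\ -1+1.5\delta),\qquad y^{k+1}+Rx^{k+1}=(2+0.3\delta,\ -1+0.6\delta).$$

The vector $-\lambda-(y^{k+1}+Rx^k)=(1+1.5\delta,\ 2-1.5\delta)$ is nonnegative with sum 3. It is thus a subgradient of $\phi$ at $y^{k+1}$, so $y^{k+1}$ is optimal. The gradient $R^T(\lambda+y^{k+1}+Rx^{k+1})=(0.9\delta-3)(1,1)$ has equal entries, so $x^{k+1}$ is optimal. The two residuals have squared norms $5-9\delta+4.5\delta^2<5$ and $5+0.45\delta^2>5$. By induction, the penalty never changes and the algorithm never stops.

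Case (ii) therefore occurs. The limiting residual has norm exactly $\epsilon_1$, so $\epsilon_1$-feasibility cannot be strengthened to $\bar y=-R\bar x$.

**Example 2** (The sign in (1)). Let $c=(1,1)$, $\lambda=-c$, and $x^0=(1,0)$. Then $\partial\phi\equiv\{c\}$ and $y^1=-Rx^0$. Since $R^Tc=(3,2)$ lies in $N_\Omega(x^0)=\{w\mid w_1\ge w_2\}$, we have $x^1=x^0$. The algorithm stops at once for every $\epsilon_2>0$, and (1) holds with $\eta=0$. With $+R^T$ in place of $-R^T$, the inclusion would require $\eta_2-\eta_1\ge1$, which is incompatible with $\|\eta\|=O(\sigma_0\epsilon_2)$.

## 5. Conclusion

We have derived the convergence theorem of Cui et al. (2018) from a sorting inequality and the optimality conditions of a single iteration. The proof applies to any return matrix, any real weights, and any nonempty compact convex set of portfolios. Like the original theorem, it concerns a fixed multiplier and accumulation points. It does not establish convergence of the whole sequence, or convergence when the multiplier is updated indefinitely.
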